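# SIMULATING RATIOS OF NORMALIZING CONSTANTS FROM AN ARBITRARY STARTING VALUE: SHARP LARGE-SAMPLE ITERATION COUNTS FOR BRIDGE SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that each of $m\ge2$ densities $p_a=q_a/c_a$ can be sampled, that the $q_a$ can be evaluated, and that the ratios of the $c_a$ are wanted. Meng and Wong (1996) proposed an iteration that rebuilds the optimal bridge from the current estimate. For $m=2$ they proved, without a rate, that it converges to an estimator $\hat r$ that is asymptotically optimal for independent draws. We determine, for every $m$, how many iterations are needed in large samples from the worst starting value. We assume that the overlaps connect the densities, that each draw has its target density, and that sample averages of bounded functions have variance of the usual order. No moment condition is placed on the density ratios. For fixed densities, and sampling fractions bounded away from zero, the iterates satisfy

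$$\sup_{r^{(0)}}\,d\big(r^{(m-1+k)},\hat r\big)=o_p(n^{-k/2}),\qquad k=0,1,\ldots,$$

where $n$ is the number of draws and $d$ is the largest discrepancy between log ratios. Thus $m$ iterations reproduce $\hat r$ to first order. We also give a finite-sample bound, with constants that grow rapidly in $m$, by which $m+1$ iterations suffice uniformly over all densities with a given lower bound on the overlap. Two examples show that neither $m$ nor $m+1$ can be lowered.

**Key words and phrases:** Bridge sampling, fixed-point iteration, free-energy difference, Markov chain Monte Carlo, reverse logistic regression, starting value.

## 1. Motivation and Background

Bayes factors, likelihood ratios with missing data and free-energy differences all lead to the same computation. There are densities

$$p_a(w)=\frac{q_a(w)}{c_a},\qquad a=1,\ldots,m,$$

with respect to a common measure, and draws $w_{a1},\ldots,w_{an_a}$ from each $p_a$. The target is $r^*=(1/c_1,\ldots,1/c_m)$, up to a common factor. We write $n=\sum_an_a$ and $s_a=n_a/n>0$.

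For two densities and independent draws, the best bridge function is the reciprocal of $s_1p_1+s_2p_2$ (Bennett (1976); Meng and Wong (1996), Theorem 1). It involves the unknown ratio, so Meng and Wong substituted a guess and iterated. Their Theorem 2 states that the iterates approach a unique limit, whose first-order error equals the optimal one. In their Section 7 they extended the iteration to $m$ densities and anticipated, without proof, that it would be fast and stable. They also reported the finding of Meng and Schilling (1996) that, for $m=2$, two or three iterations often suffice even from a very poor start.

An analysis that fixes the starting value and lets $n$ grow cannot explain such robustness, because it treats the error of the start as a constant. The $c_a$ are arbitrary, and the default start $(1,\ldots,1)$ can be wrong by a factor far larger than $n$. The early iterates may then be governed by single draws with enormous weights. Multiplying the $q_a$ by constants is equivalent to changing the start, so a guarantee that is uniform in the unknown constants must be uniform in the starting value.

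This paper strengthens the statistical conclusion of Meng and Wong's Theorem 2 to such a guarantee, for every $m$, and with the smallest possible number of iterations. Section 2 states the iteration and our assumptions on overlap and dependence. Section 3 shows that each iteration brings at least one more coordinate under control. Section 4 deduces a finite-sample bound with the count $m+1$, and Section 5 lowers the count to $m$ for fixed densities. Section 6 shows that both counts are sharp. For $m=2$ they are three and two, in agreement with the empirical finding above. Related work is discussed in Section 7.

## 2. The Iteration as a Balance of Flows

Positive vectors that differ by a common factor are identified, and are compared by the distance

$$d(r,\tilde r)=\max_{a,b}\Big|\log\frac{r_a}{r_b}-\log\frac{\tilde r_a}{\tilde r_b}\Big|.$$

Given the current iterate $r=r^{(t)}$, the next iterate $r'=r^{(t+1)}$ solves

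$$r'_a\sum_{b\ne a}G_{ba}=\sum_{b\ne a}G_{ab}\,r'_b\quad(1\le a\le m),\qquad 
G_{ab}=\frac1n\sum_{j=1}^{n_a}\frac{s_bq_b(w_{aj})}{\sum_ks_kr_kq_k(w_{aj})}.\tag{2.1}$$

This is iteration (7.7) of Meng and Wong (1996), and it is their (4.1) when $m=2$. It says that $r'$ is stationary for the Markov chain that jumps from $a$ to $b$ at rate $G_{ba}$. Irreducibility of this chain does not depend on $r$. When it holds, $r'$ is positive and unique, and we call the iteration *well defined*. The fixed-point equations are the score equations of the reverse logistic regression of Geyer (1994), and we denote their solution by $\hat r$.

Throughout, each $w_{aj}$ has density $p_a$, and there is a $\tau\ge1$ such that

$$\operatorname{Var}\Big\{\sum_{j=1}^{n_a}f(w_{aj})\Big\}\le\tau\,n_a\sup f^2\qquad\text{for all }a\text{ and all bounded }f.\tag{2.2}$$

Independent draws have $\tau=1$. Stationary sequences with strong mixing coefficients at most $\alpha_k$ have $\tau=1+8\sum_{k\ge1}\alpha_k$, which covers stationary geometrically ergodic Markov chains. The $m$ samples need not be independent of one another.

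We restrict the sample space to the set where some $p_a$ is positive, and put

$$\pi_a=\frac{s_ap_a}{\sum_ks_kp_k},\qquad O_{ab}=\int s_ap_a\pi_b\,dw=O_{ba}.$$

For $\gamma>0$, let $\Gamma$ be the graph that joins $a\ne b$, written $a\sim b$, when the overlap $O_{ab}$ is at least $\gamma$. The densities are *$\gamma$-connected* if $\Gamma$ is connected. This forces $\gamma\le1/4$, because $\pi_a\pi_b\le1/4$.

For the analysis we use the coordinates $x_a=r_ac_a$. The truth becomes $\mathbf 1=(1,\ldots,1)$, distances are unchanged, and (2.1) becomes

$$x'_a\sum_bA_{ba}(x)=\sum_bA_{ab}(x)\,x'_b,\qquad A_{ab}(x)=\frac1n\sum_{j=1}^{n_a}\frac{\pi_b(w_{aj})}{x\cdot\pi(w_{aj})}.\tag{2.3}$$

We write $x'=M(x)$. Two consequences of (2.3) drive the next section. Since $x_a\pi_a\le x\cdot\pi$, we have $x_a\sum_bA_{ba}\le1$, and hence

$$\frac1n\sum_{j=1}^{n_a}\frac{x'\cdot\pi(w_{aj})}{x\cdot\pi(w_{aj})}\le\frac{x'_a}{x_a}.\tag{2.4}$$

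Summing (2.3) over a set $V$ of indices shows that the flows out of and into $V$ agree:

$$\sum_{a\in V,\,b\notin V}x'_aA_{ba}=\sum_{a\in V,\,b\notin V}A_{ab}\,x'_b.\tag{2.5}$$

## 3. A Simple Counting Argument

Informally, an index $a$ is dominant if $x\cdot\pi(w)$ is not much larger than $x_a$ for most draws $w$ from $p_a$. The largest coordinate of any start is dominant. We show that dominance persists, and that it spreads to a new index at each iteration.

Assume $\gamma$-connectedness. Let $\mu_a$ be the measure with density $s_ap_a$, and let $\eta=\gamma/(2m^2)$. We define nonrandom decreasing sets $\Omega_a^t$, starting from the whole space $\Omega_a^0$. For $0\le t\le m-2$ and each $k$, choose a quantile $Q^t_{ak}\ge0$ with

$$\mu_a\big(\Omega_a^t\cap\{\pi_k>Q_{ak}^t\}\big)\le\eta\le\mu_a\big(\Omega_a^t\cap\{\pi_k\ge Q_{ak}^t\}\big),$$

and set $\Omega_a^{t+1}=\Omega_a^t\cap\{\pi_k\le Q^t_{ak}\text{ for all }k\}$. The total mass removed is at most $m^2\eta=\gamma/2$. Since $\mu_a$ has mass $s_a\ge\gamma$, all these quantiles exist. The last set, $\Omega_a=\Omega_a^{m-1}$, satisfies

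$$\int_{\Omega_a}\pi_b\,d\mu_a=\int_{\Omega_a}\pi_a\,d\mu_b\ge\frac\gamma2\qquad(b\sim a).\tag{3.1}$$

Call $a$ *$(t,K)$-dominant for $x$* if $x\cdot\pi(w)\le Kx_a$ for all $w\in\Omega_a^t$. Then:

**(D1)** If $\max_bx_b\le Kx_a$, then $a$ is $(t,K)$-dominant for every $t$.

**(D2)** If $a$ is $(t,K)$-dominant and $b\sim a$, then $x_b\le(2K/\gamma)x_a$.

The first statement holds because $\sum_b\pi_b=1$. For the second, integrate $x_b\pi_b\le Kx_a$ over $\Omega_a$ with respect to $\mu_a$ and use (3.1).

Fix $\delta\in(0,1)$, and put $B=4m/\delta$ and $\Lambda=4Bm^3/\gamma$. Let $\mathcal G$ be the event on which the following three conditions hold.

**(G1)** $n^{-1}\sum_a\sum_j1/\pi_a(w_{aj})\le B$.

**(G2)** For all $a$, $k$ and $t\le m-2$, at least $n\eta/2$ of the draws from $p_a$ lie in $\Omega_a^t\cap\{\pi_k\ge Q_{ak}^t\}$.

**(G3)** For all $a\sim b$, $\ n^{-1}\sum_j\pi_a(w_{bj})1\{w_{bj}\in\Omega_a\}\ge\gamma/4$.

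None of these conditions mentions $x$, and this is the source of all our uniformity. The left side of (G1) has mean at most $m$. Conditions (G2) and (G3) consist of at most $m^3$ inequalities, each of which fails with probability at most $4\tau/(n\eta^2)$ by (2.2), (3.1) and Chebyshev's inequality. Therefore

$$P(\mathcal G^c)\le\frac\delta4+\frac{16\,\tau m^7}{n\gamma^2}.\tag{3.2}$$

By (G3), the iteration is well defined on $\mathcal G$.

**Lemma 1.** *On $\mathcal G$ the following holds for every positive $x$, every $K\ge1$ and $0\le t\le m-2$. Let $U$ be the set of $(t,K)$-dominant indices for $x$. Let $U'$ be the set of $(t+1,K')$-dominant indices for $x'=M(x)$, where $K'=(\Lambda K)^{m^2/2}$. Then $U\subseteq U'$, and the inclusion is strict unless $U$ contains all $m$ indices.*

**Proof.** Let $a\in U$ and fix $k$. Each draw counted in (G2) has $x\cdot\pi\le Kx_a$ and $x'\cdot\pi\ge x'_kQ^t_{ak}$. Thus (2.4) gives $x'_kQ_{ak}^t\le(2K/\eta)x'_a$. Summing over $k$, we find on $\Omega_a^{t+1}$ that

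$$x'\cdot\pi\le(2mK/\eta)\,x'_a\le\Lambda K\,x'_a.$$

Hence $a\in U'$.

Now suppose that $U$ omits an index, and relabel so that $x'_1\ge\cdots\ge x'_m$. Consider any $l\ge1$ for which $V=\{1,\ldots,l\}\subseteq U$. Put $y=\min_{a\in V}x_a$ and $L=2K/\gamma$. For $a\in V$ we have $x\cdot\pi\ge y\pi_a$, so by (G1) the right side of (2.5) is at most $x'_{l+1}B/y$.

To bound the left side, take a shortest path in $\Gamma$ from an index of $V$ that attains $y$ to the complement of $V$. Let $(a,b)$ be its last edge. All vertices before $b$ lie in $V\subseteq U$, so (D2) gives $x_a\le L^{l-1}y$. By the dominance of $a$ and (G3),

$$A_{ba}\ge\frac{\gamma}{4Kx_a}\ge\frac1{2L^ly}.$$

The left side of (2.5) is therefore at least $x'_l/(2L^ly)$. Comparing the two sides,

$$x'_l\le2BL^l\,x'_{l+1}\le(\Lambda K)^l\,x'_{l+1}.$$

Let $i$ be the smallest index outside $U$. Multiplying these inequalities over $l<i$ gives $x'_1\le K'x'_i$. By (D1), $i\in U'$. ∎

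Put $K_t=\Lambda^{m^{2t}-1}$, so that $K_0=1$ and $(\Lambda K_t)^{m^2/2}\le K_{t+1}$. By (D1), Lemma 1 and induction, on $\mathcal G$ and for every start,

$$x^{(t)}\text{ has at least }t+1\text{ indices that are }(t,K_t)\text{-dominant},\qquad0\le t\le m-1.\tag{3.3}$$

At $t=m-1$ every index is dominant. Applying (D2) along paths of $\Gamma$ yields

$$\sup_{x^{(0)}}d\big(x^{(m-1)},\mathbf 1\big)\le\rho_0:=m^{2m-1}\log\Lambda\qquad\text{on }\mathcal G.\tag{3.4}$$

So $m-1$ iterations carry the whole parameter space into a ball whose radius depends only on $m$, $\gamma$ and $\delta$.

## 4. The Number of Iterations – When Only the Overlap Is Given

Inside a ball the weights in (2.3) are bounded. Their expectations form a symmetric matrix, for which (2.3) has the solution $\mathbf 1$ whatever $x$ is. Only sampling noise makes $M$ depend on $x$, and this makes $M$ a strong contraction. The next lemma is proved in the Appendix. Here and below, $C_m$ denotes a constant depending only on $m$.

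**Lemma 2.** *Assume (2.2) and $\gamma$-connectedness, and let $\rho\ge1$. There is a random variable $\kappa_0\ge0$, with $E\kappa_0\le C_m\gamma^{-1}e^{2\rho}(\tau/n)^{1/2}$, that has the following property. If the iteration is well defined and $\kappa_0\le1$, then for all $x,y$ within distance $\rho$ of $\mathbf 1$,*

$$d(M(x),\mathbf 1)\le\kappa_0/2,\qquad d(M(x),M(y))\le\kappa_0\,d(x,y).$$

**Theorem 1.** *For each $m\ge2$ there is a finite $\nu=\nu(m)$ with the following property. Suppose that the densities are $\gamma$-connected, that the draws have these densities and satisfy (2.2), that $0<\delta<1$, and that*

$$\kappa=(\gamma\delta)^{-\nu}\Big(\frac\tau n\Big)^{1/2}<1.$$

*Then, with probability at least $1-\delta$, the iteration is well defined, it has a unique fixed point $\hat r$, and $d(\hat r,r^*)\le\kappa$. On the same event, simultaneously for all starting values,*

$$d\big(r^{(t+1)},\hat r\big)\le\kappa\,d\big(r^{(t)},\hat r\big),\qquad t\ge m-1,\tag{4.1}$$

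$$d\big(r^{(m-1+k)},\hat r\big)\le\kappa^k,\qquad k\ge1.\tag{4.2}$$

**Proof.** Apply Lemma 2 with $\rho=\rho_0$, and note that $\Lambda=16m^4/(\gamma\delta)$. By Markov's inequality,

$$P(\kappa_0>\kappa)\le C_m\gamma^{-1}\Lambda^{2m^{2m-1}}(\gamma\delta)^\nu.$$

Since $\kappa<1$, the last term of (3.2) is at most $16m^7\gamma^{-2}(\gamma\delta)^{2\nu}$. Because $\gamma\delta\le1/4$, both quantities are at most $\delta/4$ once $\nu$ exceeds a number depending only on $m$. Thus $\mathcal G\cap\{\kappa_0\le\kappa\}$ has probability at least $1-\delta$.

On this event $M$ maps the closed ball of radius $\rho_0$ about $\mathbf 1$ into itself and contracts it by the factor $\kappa$. It therefore has exactly one fixed point in the ball, and by (3.4) it has none outside. Also by (3.4), every orbit lies in the ball from time $m-1$ onward, which gives (4.1). Finally, $x^{(m)}$ and the fixed point both lie within $\kappa/2$ of $\mathbf 1$. This proves the bound on $d(\hat r,r^*)$ and the case $k=1$ of (4.2). The other cases follow from (4.1). ∎

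In particular, $r^{(m+1)}$ is within $O_p(1/n)$ of $\hat r$, uniformly over starting values and over all $\gamma$-connected densities. The start may even be chosen adversarially after the draws are seen. The exponent $\nu(m)$ that our proof supplies grows faster than exponentially, so the theorem should not be used to choose a sample size.

## 5. The Number of Iterations – When the Densities Are Fixed

One step before (3.4), at most one index fails to be dominant, so every edge of $\Gamma$ already has a dominant endpoint. For fixed densities this is enough for a law of large numbers, and it saves one iteration.

**Theorem 2.** *Fix $p_1,\ldots,p_m$ such that the graph joining $a\ne b$ when $\int p_ap_b\,dw>0$ is connected. Let $n\to\infty$ with all $s_a\ge s_*>0$, and let the draws have these densities and satisfy (2.2) with a fixed $\tau$. Then, with probability tending to one, the iteration is well defined and has a unique fixed point $\hat r$. Moreover,*

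$$\sup_{r^{(0)}}d\big(r^{(m-1+k)},\hat r\big)=o_p\big(n^{-k/2}\big)\qquad\text{for each }k\ge0.\tag{5.1}$$

*Thus, uniformly in the starting value, $r^{(m-1)}$ is consistent and $r^{(m)}$ is first-order equivalent to $\hat r$.*

**Proof.** We have $O_{ab}\ge s_*^2\int p_ap_b/(\sum_kp_k)\,dw$. So there is a $\gamma>0$, free of $n$, for which $\Gamma$ is the graph in the statement. Almost surely no draw falls where two nonadjacent densities are both positive. In particular, $A_{ab}=0$ for nonadjacent $a\ne b$.

Fix $\delta$, work on $\mathcal G$, and let $x=x^{(m-2)}$. By (3.3) and (D2), every edge $\{a,b\}$ has an endpoint, say $a$, such that $\xi_k=x_k/x_a\le L$ for all $k\sim a$. Here $L=2K_{m-2}/\gamma$ depends on neither $n$ nor the start. Define

$$\psi=\frac{1}{s_ap_a+\sum_{k\sim a}\xi_ks_kp_k}\quad\text{where }p_a>0,\qquad\psi=0\quad\text{elsewhere}.$$

Then

$$x_aA_{ab}(x)=\frac{s_as_b}{n_a}\sum_j(p_b\psi)(w_{aj}),\qquad x_aA_{ba}(x)=\frac{s_as_b}{n_b}\sum_j(p_a\psi)(w_{bj}).\tag{5.2}$$

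For nonrandom $\xi$ these two quantities have the same mean, $s_as_b\int p_ap_b\psi\,dw$, which is at least $\gamma/L$.

Let $(\xi,s)$ range over the compact set given by $0\le\xi_k\le L$ and $s_*\le s_k\le1$. The summands in (5.2) are continuous in $(\xi,s)$. They are bounded by $p_b/(s_*p_a)$ and $1/s_*$, which are integrable under $p_a$ and $p_b$ respectively. By dominated convergence and compactness, each family is covered by finitely many brackets of any prescribed $L^1$ width. The weak law of large numbers holds for every integrable function, by truncation and (2.2). Hence the deviations of (5.2) from their means tend to zero in probability, uniformly in $(\xi,s)$.

Consequently there is an $\epsilon_n=o_p(1)$, free of the start, with the following property on $\mathcal G$. The off-diagonal entries of $A(x)$ are within factors $e^{\pm\epsilon_n}$ of those of a symmetric matrix that is positive on the edges of $\Gamma$ and zero elsewhere.

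We now use the Markov chain tree theorem (e.g., Anantharam and Tsoucas (1989)). It states that the stationary mass of $a$ in an irreducible finite chain is proportional to the sum, over spanning trees directed toward $a$, of the product of the $m-1$ rates on the tree. For symmetric rates this sum does not depend on $a$. Therefore

$$\sup_{x^{(0)}}d\big(x^{(m-1)},\mathbf 1\big)\le2(m-1)\epsilon_n\qquad\text{on }\mathcal G.$$

Since $\delta$ is arbitrary, (3.2) shows that this supremum is $o_p(1)$. Theorem 1 gives the existence, uniqueness and consistency of $\hat r$, and hence (5.1) for $k=0$. Applying (4.1) $k$ times, again with arbitrary $\delta$, completes the proof. ∎

For independent draws and convergent sampling fractions, $\log(\hat r_a/\hat r_b)$ is known to be asymptotically normal about its target, with variance

$$\frac{R_{ab}}n-\frac1{n_a}-\frac1{n_b}.\tag{5.3}$$

Here $R_{ab}$ is the effective resistance between $a$ and $b$ in the network with conductances $O_{kl}$ (Kong et al. (2003); this form is from Micaletto (2026)). Tan (2004) showed that no estimator based on Meng and Wong's bridge estimating equations has a smaller asymptotic variance. For $m=2$ we have $R_{12}=1/O_{12}$, and (5.3) is the optimal error in Meng and Wong's Theorems 1 and 2. By (5.1), the $m$th iterate from any sequence of starting values already has this limiting distribution.

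## 6. A Theoretical Illustration

Lemma 1 gains only one index per step, which may look wasteful. Under a moment condition it is. Suppose that, in Theorem 2, the densities share one support and $\int p_ap_b/p_k\,dw<\infty$ for all distinct $a,b,k$. After scaling so that $\max_kx_k=1$, the summands of $A_{ab}$, $a\ne b$, have the $p_a$-integrable envelope $\sum_kp_b/(s_*p_k)$. The preceding proof then applies to the first iterate, and by Lemma 2 two iterations suffice.

Without such a condition, one index per step is all that can be guaranteed. Let the sample space be a disjoint union of intervals $I_1,\ldots,I_{m-1}$, each with Lebesgue measure and coordinate $z$. On $I_k$ put

$$q_a(z)=\begin{cases}g_k(z),&a\le k,\\1,&a>k,\end{cases}\qquad\text{where }g_k(z)=\exp\{-z^{-(m-k)}\}\text{ for }k\le m-2.$$

Let $I_{m-1}=(0,1)$, and complete the definition in one of two ways.

**(I)** *Fixed densities.* Every $I_k$ is $(0,1)$, and $g_{m-1}(z)=e^{-1/z}$.

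**(II)** *Densities depending on $n$.* Here $I_k=(0,2/n)$ for $k\le m-2$, and $g_{m-1}$ equals $n^{-2}$, $1/2$ and $1$ on the first, middle and last thirds of $I_{m-1}$.

In both cases the densities are positive and bounded. The last third of $I_{m-1}$ keeps all the $c_a$, and with equal sample sizes all the $O_{ab}$, bounded away from zero.

**Theorem 3.** *Let $m\ge2$. Take $n/m$ draws from each density, all independent, and use the nonrandom start $r_1^{(0)}=1$, $r_a^{(0)}=\exp\{-(3n)^{m-1}\}$ for $a>1$. There is a $\zeta>0$ such that, for all large multiples $n$ of $m$, with probability at least $\zeta$,*

$$\text{in case (I),}\qquad d\big(r^{(m-2)},r^*\big)\ge n\quad\text{and}\quad d\big(r^{(m-1)},r^*\big)\ge\frac\zeta{\log n};$$

$$\text{in case (II),}\qquad d\big(r^{(m-1)},r^*\big)\ge\zeta\quad\text{and}\quad d\big(r^{(m)},\hat r\big)\ge\frac\zeta{\sqrt n}.$$

The proof is in the Appendix. At step $k\le m-2$, a single draw from $p_{k+1}$ near the left end of $I_k$ outweighs all the others, and it keeps the coordinates beyond $k+1$ extremely small.

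Case (I) shows that, in Theorem 2, $m-2$ iterations do not give consistency and $m-1$ do not give the root-$n$ rate. Case (II) shows that the extra iteration in Theorem 1 is necessary. Table 1 collects the results.

**Table 1.** Exact worst-case number of iterations from an arbitrary start, as $n\to\infty$

| Requirement | Fixed densities | Uniformly over $\gamma$-connected densities ($\gamma$ small and fixed) |
|---|---|---|
| Consistency | $m-1$ | $m$ |
| Error $O_p(n^{-1/2})$ | $m$ | $m$ |
| Within $o_p(n^{-1/2})$ of $\hat r$ | $m$ | $m+1$ |

## 7. Epilogue – Related Work and Open Problems

The limit $\hat r$ is the biased sampling estimator of Vardi (1985) and Gill, Vardi and Wellner (1988), known in chemistry as the multistate Bennett acceptance ratio (Shirts and Chodera (2008)). Micaletto (2026) gives finite-sample error bounds and lower bounds for it. Those results concern the exact solution $\hat r$, and for independent draws they are much sharper than our incidental bound on $d(\hat r,r^*)$. Our results concern the iterates that are actually computed.

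The closest work on iterations is that of Thiede, Van Koten, Weare and Dinner (2016); see also Dinner et al. (2020). Their iterative eigenvector method is a relative of (2.1) with the same fixed point. They prove that each iterate from a fixed start is consistent, and observe rapid convergence numerically. When the $s_aq_a$ are proportional to indicators of choice sets, (2.1) takes the form of the iterative Luce spectral ranking of Maystre and Grossglauser (2015). In that setting, Fan, Lou, Wang and Yu (2023) show that a two-step spectral method is as efficient as maximum likelihood.

Lemma 2 is a version of the familiar principle behind such results, namely that one or two updates of a good preliminary value are efficient. The uniform law of large numbers in Section 5 is the classical one for compact families (e.g., Jennrich (1969)), and the entrywise perturbation bound used there is of the type given by O'Cinneide (1993). What we believe to be new is the removal of every restriction on the start, through Lemma 1, together with the matching upper and lower counts.

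Our theorems have two limitations worth stating. They hold with high probability, whereas the convergence part of Meng and Wong's two-density theorem holds for every data set with positive ratios. And for dependent draws we show equivalence to $\hat r$, without claiming that $\hat r$ is optimal. We leave open whether the sample size in Theorem 1 can be made polynomial in $m$ by allowing more iterations, and what the exact count is for a prescribed sparse overlap graph.

## Appendix

For a smooth function $\Phi$ on a box in $\mathbb R^m$ whose sides have length at least one,

$$\sup|\Phi|\le\sum_{J\subseteq\{1,\ldots,m\}}\int|\partial_J\Phi|,\tag{A.1}$$

where $\partial_J$ differentiates once in each coordinate of $J$. This follows by applying $\sup|\Phi|\le\int|\Phi|+\int|\Phi'|$ to one coordinate at a time.

**Proof of Lemma 2.** For $\theta\in[-\rho,0]^m$, let $\bar A=EA(e^\theta)$ and $Z=A(e^\theta)-\bar A$. The matrix $\bar A$ is symmetric, and $\bar A_{ab}\ge O_{ab}$ because $e^\theta\cdot\pi\le1$. Put $\lambda=m/\gamma$ and

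$$\epsilon=\sup_\theta\sum_{a,b}\Big(|Z_{ab}|+\sum_k|\partial_kZ_{ab}|\Big),\qquad\kappa_0=16\lambda\epsilon.$$

Every derivative of $1/(e^\theta\cdot\pi)$ is this function times a polynomial in the quantities $e^{\theta_k}\pi_k/(e^\theta\cdot\pi)\in[0,1]$. Derivatives of order at most $m+1$ are therefore bounded by $C_me^\rho$. By (2.2), the corresponding derivatives of $Z_{ab}$ have mean absolute value at most $C_me^\rho(\tau/n)^{1/2}$. Now (A.1) and $\rho^m\le m!\,e^\rho$ give the bound on $E\kappa_0$.

For a matrix $D$ and vectors $f,h$, write $D(f,h)=\sum_{a,b}D_{ab}(f_b-f_a)h_b$. If $D$ is symmetric, this equals $\sum_{a<b}D_{ab}(f_b-f_a)(h_b-h_a)$. Let $\|f\|^2=\bar A(f,f)$ and $\operatorname{osc}f=\max f-\min f$. The Cauchy–Schwarz inequality along a path of $\Gamma$, and the definition of $\epsilon$, give

$$\operatorname{osc}f\le\lambda^{1/2}\|f\|,\qquad|Z(f,h)|\le\epsilon\,(\operatorname{osc}f)\,|h|_\infty.$$

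Let $h=M(e^\theta)$, scaled so that $\max h=1$. Multiplying (2.3) by $f_a$ and summing over $a$ shows that

$$\bar A(f,h)+Z(f,h)=0\qquad\text{for all }f.\tag{A.2}$$

Taking $f=h$ yields $\|h\|\le\epsilon\lambda^{1/2}$, so $\operatorname{osc}h\le\lambda\epsilon\le1/2$. Thus $\min h\ge1/2$ and $d(h,\mathbf 1)\le2\lambda\epsilon\le\kappa_0/2$.

Next, let a dot denote differentiation in $\theta$ along a direction $v$ with $|v|_\infty\le1$. Normalize $h$ locally by keeping one of its currently maximal coordinates equal to one. By irreducibility, $h$ then solves a nonsingular linear system and is smooth. One coordinate of $\dot h$ vanishes, so $|\dot h|_\infty\le\lambda^{1/2}\|\dot h\|$.

Differentiate (A.2) and then put $f=\dot h$. The matrix $\dot{\bar A}$ is symmetric with $|\dot{\bar A}_{ab}|\le\bar A_{ab}$, so

$$\|\dot h\|^2=-Z(\dot h,\dot h)-\dot{\bar A}(\dot h,h)-\dot Z(\dot h,h)\le\lambda\epsilon\|\dot h\|^2+\|\dot h\|\,\|h\|+\epsilon\lambda^{1/2}\|\dot h\|.$$

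Hence $\|\dot h\|\le4\epsilon\lambda^{1/2}$ and $|\dot h|_\infty\le4\lambda\epsilon$. It follows that $\operatorname{osc}(\dot h/h)\le16\lambda\epsilon=\kappa_0$, a bound that does not depend on the normalization of $h$.

Finally, represent $x$ and $y$ as $e^\theta$ and $e^{\theta'}$ with $\max\theta=\max\theta'=0$. Both $\theta$ and $\theta'$ lie in the cube. The vector $\theta-\theta'$ has a nonnegative coordinate and a nonpositive one, so $|\theta-\theta'|_\infty\le d(x,y)$. Integrating along the segment between them gives $d(M(x),M(y))\le\kappa_0d(x,y)$. ∎

**Proof of Theorem 3.** Constants may depend on $m$ but not on $n$, and $n$ is large. Choose $\gamma$ so that $\Gamma$ is complete, and put $N=n/m$. Because the $s_a$ are equal, $G_{ab}=n^{-1}\sum_jq_b(w_{aj})/\{r\cdot q(w_{aj})\}$.

Let $\mathcal E$ be the event that the draws with $z\le2/n$ are exactly $m-2$ points $w^1,\ldots,w^{m-2}$, where $w^k$ is a draw from $p_{k+1}$ that lies in $I_k$ with $1/(2n)\le z\le1/n$. Any given draw has $z\le2/n$ with probability $O(1/n)$. A given draw from $p_{k+1}$ falls in the stated part of $I_k$ with probability $1/(2nc_{k+1})$. By independence, $P(\mathcal E)\ge2\delta$ for some constant $\delta>0$. Define $\mathcal G$ with this $\delta$. Then $P(\mathcal E\cap\mathcal G)\ge\delta$ by (3.2), and we work on $\mathcal E\cap\mathcal G$.

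*The first $m-2$ steps.* Scale each iterate to have maximum one. We claim that, for $1\le k\le m-1$ and constants $\beta_k>0$,

$$r_a^{(k-1)}\ge\beta_k\quad(a\le k),\qquad r_a^{(k-1)}\le\exp\{-(3n)^{m-k}\}\quad(a>k).\tag{A.3}$$

This holds for $k=1$. Suppose that it holds for some $k\le m-2$, and put $r=r^{(k-1)}$ and $u=n^{m-k}$.

At $w^k$ we have $q_a\le e^{-u}$ for $a\le k$, while $r_a\le e^{-u}$ for $a>k$. So $r\cdot q(w^k)\le me^{-u}$. At every other draw, $q_k\ge e^{-u/4}$. Indeed, $q_k=1$ on $I_l$ for $l<k$; the other draws in $I_k$ have $z>2/n$; and the draws in $I_l$ for $l>k$ have $q_k\ge\exp\{-(2n)^{m-k-1}\}$. At all these draws, therefore, $r\cdot q\ge\beta_ke^{-u/4}$.

For $a\ge k+2$ it follows that $G_{k+1,a}\ge e^u/(nm)$ and $\sum_bG_{ab}\le e^{u/4}/\beta_k$. Equation $a$ of (2.1) then gives

$$r^{(k)}_a\le\frac{nm}{\beta_k}e^{-3u/4}\le\exp\{-(3n)^{m-k-1}\},\qquad a\ge k+2.$$

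On the other hand, by (D1) the indices $1,\ldots,k$ are $(0,K)$-dominant for $x^{(k-1)}$, with $K$ constant. By Lemma 1 and (D2), at least $k+1$ coordinates of $r^{(k)}$ exceed a positive constant. These can only be the first $k+1$, which proves (A.3).

In particular, with $\beta=\beta_{m-1}$,

$$r_a^{(m-2)}\ge\beta\quad(a<m),\qquad r_m^{(m-2)}\le e^{-3n},\tag{A.4}$$

and so $d(r^{(m-2)},r^*)\ge n$.

*Case (I).* Let $r=r^{(m-2)}$ and $X=\sum_{a<m}r_a\in[\beta,m]$, and put

$$S=\frac1N\sum_{b<m}\sum_j\frac{p_m(w_{bj})}{r\cdot q(w_{bj})},\qquad T=\frac1N\sum_{b<m}\sum_j\frac{p_b(w_{mj})}{r\cdot q(w_{mj})}.$$

Equation $m$ of (2.1) implies $x_m^{(m-1)}S\ge T\min_bx_b^{(m-1)}$. Hence

$$d\big(r^{(m-1)},r^*\big)\ge\log(T/S)\ge(T-S)/T.\tag{A.5}$$

By (A.4), $T$ is bounded by a constant.

Consider first the draws in $I_1,\ldots,I_{m-2}$. For nonrandom $r$, their contributions to $S$ and $T$ have equal means. Since $q_{m-1}=1$ on these intervals, the summands and their derivatives of order at most $m$ in $r$ are bounded on $[\beta,\beta+1]^{m-1}\times[0,1]$. By (A.1), their contribution to $T-S$ is $O_p(n^{-1/2})$, uniformly in such $r$.

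The draws in $I_{m-1}$ have $z>2/n$, so at these draws $r\cdot q=Xe^{-1/z}\{1+O(e^{-n})\}$. Up to such a factor they contribute $S_0/X$ to $S$ and $T_0/X$ to $T$, where

$$S_0=\frac1{Nc_m}\sum_{b<m}\ \sum_{j:\,w_{bj}\in I_{m-1}}e^{1/z_{bj}},\qquad T_0=\frac{\#\{j:w_{mj}\in I_{m-1}\}}N\sum_{b<m}\frac1{c_b}.$$

We evaluate these under the unconditional law of the draws. With $\sigma=\sum_{b<m}1/(c_bc_m)$, we have $T_0=\sigma+O_p(n^{-1/2})$.

Let $z_n=1/\log(n/\log n)$. Since $\int_0^{z_n}e^{-1/z}dz\le z_n^2e^{-1/z_n}$, the expected number of terms of $S_0$ with $z<z_n$ is $O(1/\log n)$. With those terms deleted, $S_0$ has mean $\sigma(1-z_n)$ and variance

$$O\Big(\frac1n\int_{z_n}^1e^{1/z}dz\Big)=O\Big(\frac{z_n^2e^{1/z_n}}n\Big)=o(z_n^2).$$

Thus $S_0=\sigma(1-z_n)+o_p(z_n)$, and $T-S=\sigma z_n/X+o_p(z_n)$ on $\mathcal E\cap\mathcal G$. Together with (A.5), this proves case (I).

*Case (II).* With probability $1-O(1/n)$, no draw from $p_1,\ldots,p_{m-1}$ lies in the first third of $I_{m-1}$, and we assume this too. Let $F$ be the proportion of those $(m-1)N$ draws that lie in the middle third. Let $H_0,H_1,H_2$ be the proportions of the draws from $p_m$ in the three thirds. All four proportions have mean $1/3+O(1/n)$. By the central limit theorem,

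$$W=\sqrt n\,\{H_1(1-F)-2FH_2\}$$

has, unconditionally, a nondegenerate normal limit.

Write $\varphi(r)=r_m/\sum_{a<m}r_a$, and note that $|\log\{\varphi(r)/\varphi(\tilde r)\}|\le d(r,\tilde r)$. Consider any $r$ for which $r_{m-1}/\sum_{a<m}r_a$ is bounded below by a positive constant, and put $\varphi=\varphi(r)$ and $\varphi'=\varphi(r')$. Equation $m$ of (2.1) becomes

$$(m-1)\varphi'\Big\{\frac{2F}{1+2\varphi}+\frac{1-F}{1+\varphi}+O\Big(\frac1n\Big)\Big\}=\frac{H_0}{1+n^2\varphi}+\frac{H_1}{1+2\varphi}+\frac{H_2}{1+\varphi},\tag{A.6}$$

where the $O(1/n)$ term accounts for $w^1,\ldots,w^{m-2}$.

Taking $r=r^{(m-2)}$ and using (A.4), we obtain $(m-1)\varphi(r^{(m-1)})=3/4+o_p(1)$. However, $c_m\to1$ and $c_a\to1/2$ for $a<m$, so $(m-1)\varphi(r^*)\to1/2$. Therefore $d(r^{(m-1)},r^*)\ge\log(3/2)-o_p(1)$.

By Theorem 1, $\hat r$ exists with probability tending to one, and $d(\hat r,r^*)=o_p(1)$. In view of this and (3.4), equation (A.6) applies at both $\hat r$ and $r^{(m-1)}$. At these two points $\varphi$ tends to positive limits, so with $\omega=(1+\varphi)/(1+2\varphi)$ the equation reduces to

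$$(m-1)\varphi'=\frac{H_1\omega+H_2}{2F\omega+1-F}+O_p\Big(\frac1n\Big).$$

Let $\omega$ and $\hat\omega$ be the values at $r^{(m-1)}$ and $\hat r$. Since $\hat r$ is a fixed point, subtraction gives

$$(m-1)\sqrt n\,\{\varphi(r^{(m)})-\varphi(\hat r)\}=\frac{(\omega-\hat\omega)\,W}{(2F\omega+1-F)(2F\hat\omega+1-F)}+o_p(1).$$

The two limits of $\varphi$ differ, so $\omega-\hat\omega$ tends to a nonzero constant. The denominator tends to a positive constant. Choose $\zeta'>0$ such that $P(|W|\le\zeta')\le\delta/2$ for large $n$. Then, with probability at least $\delta/2-o(1)$, both inequalities of case (II) hold for a sufficiently small $\zeta$. ∎

## References

Anantharam, V. and Tsoucas, P. (1989). A proof of the Markov chain tree theorem. *Statist. Probab. Lett.* **8**, 189-192.

Bennett, C. H. (1976). Efficient estimation of free energy differences from Monte Carlo data. *J. Comput. Phys.* **22**, 245-268.

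Dinner, A. R., Thiede, E. H., Van Koten, B. and Weare, J. (2020). Stratification as a general variance reduction method for Markov chain Monte Carlo. *SIAM/ASA J. Uncertain. Quantif.* **8**, 1139-1188.

Fan, J., Lou, Z., Wang, W. and Yu, M. (2023). Spectral ranking inferences based on general multiway comparisons. arXiv:2308.02918.

Geyer, C. J. (1994). Estimating normalizing constants and reweighting mixtures in Markov chain Monte Carlo. Technical Report 568, School of Statistics, University of Minnesota.

Gill, R. D., Vardi, Y. and Wellner, J. A. (1988). Large sample theory of empirical distributions in biased sampling models. *Ann. Statist.* **16**, 1069-1112.

Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. *Ann. Math. Statist.* **40**, 633-643.

Kong, A., McCullagh, P., Meng, X. L., Nicolae, D. and Tan, Z. (2003). A theory of statistical models for Monte Carlo integration (with discussion). *J. Roy. Statist. Soc. Ser. B* **65**, 585-618.

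Maystre, L. and Grossglauser, M. (2015). Fast and accurate inference of Plackett–Luce models. *Advances in Neural Information Processing Systems* **28**.

Meng, X. L. and Schilling, S. (1996). Fitting full-information item factor models and an empirical investigation of bridge sampling. *J. Amer. Statist. Assoc.* **91**, 1254-1267.

Meng, X. L. and Wong, W. H. (1996). Simulating ratios of normalizing constants via a simple identity: a theoretical exploration. *Statist. Sinica* **6**, 831-860.

Micaletto, G. (2026). Finite-sample bounds for estimating normalizing constants by classification. arXiv:2610.17403.

O'Cinneide, C. A. (1993). Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.* **65**, 109-120.

Shirts, M. R. and Chodera, J. D. (2008). Statistically optimal analysis of samples from multiple equilibrium states. *J. Chem. Phys.* **129**, 124105.

Tan, Z. (2004). On a likelihood approach for Monte Carlo integration. *J. Amer. Statist. Assoc.* **99**, 1027-1036.

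Thiede, E. H., Van Koten, B., Weare, J. and Dinner, A. R. (2016). Eigenvector method for umbrella sampling enables error analysis. *J. Chem. Phys.* **145**, 084115.

Vardi, Y. (1985). Empirical distributions in selection bias models. *Ann. Statist.* **13**, 178-203.
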